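# HOW MANY DRAWS DOES A TIGHT WITNESS NEED? CERTIFYING BASELINE ERROR UNDER A REVERSE-KL BUDGET

Claude

*Autonomous unpublished manuscript*

## Abstract

A valid error bound can be too large to use. A recent audit of information claims subtracts from a predictive gain an upper bound on $\mathrm{KL}(p\|r)$. Here $r$ is a $K$-class report, and the true law $p$ is known only to satisfy $\mathrm{KL}(u\|p)\le\delta$ for a sampler $u$. We determine how many draws from $u$ are needed to come within $\varepsilon$ of the best such bound. For reports fixed before sampling, with all probabilities at least $e^{-L}$, the worst-case answer is
$$\Theta\!\left(\frac{KL}{\varepsilon\log^2K}\right).$$
This holds with absolute constants for large $K$, $0<\delta\le1$, $\varepsilon\le10^{-4}\delta$ and $2\log K\le L\le\varepsilon K^{1/6}$. When $\delta=0$, known entropy estimators need only $O(K/(\varepsilon\log K))$ draws over the same range of $L$. Approximate inference therefore makes the probability floor part of the leading sampling cost. The lower bound rests on an exact description of the worst-case $p$ for an arbitrary report: all classes but at most one follow a single reweighting rule.

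## 1 Introduction

An error allowance can consume the gain it was meant to explain. Anonymous (2026) bounds conditional information from below by a log-score gain minus a *witness*, an upper confidence bound on the baseline's forward-KL error. That paper computes the best witness for a known sampler in two cases: binary outcomes, and a report equal to the sampler's law. For sampled multiclass baselines it uses coordinatewise intervals. With 100 classes and 1,000 draws, its Table 3 reports a mean witness of 2.424 nats against an actual error of .090.

Some of this excess is forced by the reverse-KL budget and would remain with unlimited draws. The rest comes from sampling and from the construction.

Our question is: *how many draws does the best possible witness need before only the forced excess remains?* With an exact sampler, this is entropy estimation, and the probability floor affects only a lower-order term. A positive budget changes the answer. The worst-case true law can enlarge rare classes by a factor of order $L/\log K$. It enlarges our uncertainty about their entropy by the same factor.

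Three results make this precise. **Exact structure:** for any report, the worst-case law has at most one exceptional class. **Necessity:** in the stated parameter range, no witness avoids the factor $L/\log K$. **Sufficiency:** a witness built from a two-parameter family of sums attains the lower bound, with exponentially small failure probability in a power of $K$.

## 2 Validity and Tightness Are Different Targets

Fix a budget $\delta$ and a probability vector $r$ on $K$ classes with $\min_i r_i\ge e^{-L}$. Logarithms are natural. Define
$$W(u)=\max\{\mathrm{KL}(p\|r):\mathrm{KL}(u\|p)\le\delta\}.\tag{1}$$

A *witness with failure probability $\beta$* is a possibly randomized function $b$ of $S$ independent draws from $u$ such that $\Pr\{b<\mathrm{KL}(p\|r)\}\le\beta$ for every pair $(u,p)$ within the budget. Theorem 3 of Anonymous (2026) gives this guarantee. The draws do not depend on $p$, so the requirement is equivalent to $\Pr\{b<W(u)\}\le\beta$ for every $u$. Thus $W(u)$ is the allowance an auditor would use if $u$ were known.

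**Theorem 1 (Draws needed for a tight witness).** *There are absolute constants $c,C,K_0>0$ with the following property. Suppose*
$$K\ge K_0,\qquad 0<\delta\le1,\qquad 0<\varepsilon\le10^{-4}\delta,\qquad 2\log K\le L\le\varepsilon K^{1/6}.\tag{2}$$

*(a) There is a report with $\min_i r_i=e^{-L}$ such that, if $S\le cKL/(\varepsilon\log^2K)$, every witness with $\beta\le1/4$ satisfies*
$$\Pr\{b>W(u)+\varepsilon\}\ge2/3\quad\text{for some }u.$$

*(b) For every fixed report with $\min_i r_i\ge e^{-L}$ and every $S\ge CKL/(\varepsilon\log^2K)$, there is a witness $b\in[0,L]$ with*
$$\Pr\{W(u)\le b\le W(u)+\varepsilon\}\ge1-\exp(-K^{1/25})\quad\text{for every }u.$$

For fixed $\delta$ and $\varepsilon$ in this range, $o(K)$ draws suffice exactly when $L=o(\log^2K)$.

The audit charges $\mathbb Eb+\beta L$ for a witness in $[0,L]$. In (a), this charge exceeds $W(u)$ by at least $2\varepsilon/3$. In (b), the excess is at most $\varepsilon+2L\exp(-K^{1/25})$.

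The case $\delta=0$ is established. Writing $\mathrm{Ent}$ for Shannon entropy, we then have $W(u)=\sum_i u_i\log(1/r_i)-\mathrm{Ent}(u)$. At constant confidence, the first term needs $O(L^2/\varepsilon^2)$ draws, which is $O(K^{1/3})$ here. The second needs $O(K/(\varepsilon\log K))$ (Jiao et al., 2015; Wu and Yang, 2016).

Table 1: **A positive budget changes the sampling cost.** Draws needed for tolerance $\varepsilon\le1$ at constant confidence, when $K$ is large and $2\log K\le L\le\varepsilon K^{1/6}$.

| Sampler | Draws | Source |
|---|---|---|
| Exact, $\delta=0$ | $O(K/(\varepsilon\log K))$ | Entropy estimation |
| Approximate, $10^4\varepsilon\le\delta\le1$ | $\Theta(KL/(\varepsilon\log^2K))$ | Theorem 1 |

**A cost formulation.** Label the classes so that $r_1$ is smallest. Put $L_r=\log(1/r_1)$ and $a_i=\log(r_i/r_1)\in[0,L]$. For a nonnegative vector $p$, let $|p|=\sum_i p_i$ and
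$$c(p)=\sum_i p_i\bigl(a_i+\log(1/p_i)\bigr).$$
On probability vectors, $c(p)=L_r-\mathrm{KL}(p\|r)\in[0,L]$. The least cost within the budget is $V(u)=L_r-W(u)$.

We write $h$ for binary entropy and $\mathbf e_1$ for the point mass at class 1. Under (2), set
$$\ell=\log K,\quad M=L/\varepsilon,\quad \xi=\varepsilon/16,\quad\kappa=\log(1/\xi),\quad\Lambda=2L/\delta.$$
Then $\Lambda\le M\le K^{1/6}$, $1/\xi\le M$ and $\kappa\le L$. Implied constants are absolute, and every $o(1)$ is uniform under (2) as $K\to\infty$.

**Lemma 1 (Budget repair).** *Under (2), if a probability vector $q$ satisfies $\mathrm{KL}(u\|q)\le\delta+y$ with $y\ge0$, then $V(u)\le c(q)+\Lambda y+\xi$.*

*Proof.* Let $\theta=y/(\delta+y)$. By convexity, $(1-\theta)q+\theta u$ is within the budget. Its cost is at most $c(q)+\theta L+h(\theta)$. The tangent line at $t=\xi$ gives
$$t\log(e/t)\le\kappa t+\xi\qquad(t\ge0).\tag{3}$$
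Now use $h(\theta)\le\theta\log(e/\theta)$ and $\theta(L+\kappa)\le\Lambda y$. □

## 3 The worst case has at most one exceptional class

Problem (1) maximizes a convex function, so stationarity does not identify its solution. Each class can have two stationary values, giving up to $2^K$ combinations. The next theorem leaves $K+1$. It does not require (2).

**Theorem 2 (Exact structure for an arbitrary report).** *Let $r$ be positive, let $\delta>0$, and suppose $u$ is not a point mass. Every maximizer $p$ in (1) satisfies $\mathrm{KL}(u\|p)=\delta$. There are $\lambda>0$ and $\nu\in\mathbb R$ such that*
$$z_i:=\frac{\lambda u_i}{p_i}=\nu+a_i+\log(1/p_i)\qquad\text{whenever }p_i>0.\tag{4}$$
*At most one class in the support of $p$ has $z_i<1$.*

*Proof.* The support of $p$ contains that of $u$, so it has at least two classes. If the budget were slack, $p$ could move in two opposite directions within its support. Strict concavity of $c$ rules this out.

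On this support, the constraint gradients $(1)_i$ and $(u_i/p_i)_i$ are independent because $u\ne p$. The Karush–Kuhn–Tucker conditions give (4) with $\lambda\ge0$. If $\lambda=0$, then $p$ is the unique maximizer of $c$ on its face of the simplex. The feasible point $u$ lies in that face and would have smaller cost. Hence $\lambda>0$.

For any probability vector $q$ in the same face, (4) gives
$$c(q)-c(p)=\sum_i(q_i-p_i)z_i-\mathrm{KL}(q\|p).\tag{5}$$
Suppose two distinct classes have $z_i\le z_j<1$. There are three cases.

*Case $z_i=0$.* Then $u_i=0$. Move all of $p_i$ to class $j$. The resulting $q$ is feasible, and $\mathrm{KL}(q\|p)=(p_i+p_j)\log(1+p_i/p_j)>p_i$. So (5) is negative.

*Case $0<z_i=z_j$.* Transferring mass between these classes is tangent to both constraints. The Hessian of the Lagrangian is diagonal with entries $(z_k-1)/p_k$, so it is negative in this direction. This violates the second-order necessary condition for a minimum.

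*Case $0<z_i<z_j$.* Moving mass from $i$ to $j$ first lowers $\mathrm{KL}(u\|\cdot)$ and eventually sends it to infinity. Some transfer $d\in(0,p_i)$ therefore gives a vector $q$ with $\mathrm{KL}(u\|q)=\delta$.

For $k\in\{i,j\}$, put $w_k=q_k/p_k$ and $g_k=(w_k-1)/\log w_k$. Then $g_i<1<g_j$. Equality of the two budgets says $z_i/g_i=z_j/g_j$. Also $\mathrm{KL}(q\|p)=d(w_j/g_j-w_i/g_i)$.

The logarithmic mean lies between the geometric and arithmetic means. Hence
$$\frac{w_i}{g_i}\le g_i,\qquad g_j\le\frac{w_j+1}{2}\le\frac{w_j+g_i}{1+g_i}.$$
Substituting into (5),
$$\frac{c(q)-c(p)}{d}=z_j\Bigl(1-\frac{g_i}{g_j}\Bigr)-\frac{w_j}{g_j}+\frac{w_i}{g_i}<1+g_i-\frac{w_j+g_i}{g_j}\le0.$$
Each case contradicts optimality. □

We call a class with $p_i>0$ and $z_i<1$ *exceptional*. When $u_i>0$, Equation (4) becomes
$$z_i-\log z_i=t+a_i+\log(1/u_i),\qquad t=\nu-\log\lambda.\tag{6}$$
For positive $u$, choose one exceptional class or none. The scalar $t$ then determines every $z_i$, and so determines $p_i\propto u_i/z_i$. The budget gives one equation in $t$. Thus $W(u)$ is the largest forward KL over the solutions of $K+1$ scalar equations. We do not claim that each equation has a unique root.

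When $r=u$, the right side of (6) is constant. One class is then raised and the others are scaled together, as in Theorem 2 of Anonymous (2026).

## 4 Why fewer draws are not enough

This section proves Theorem 1(a). Draws can be discarded, so it suffices to take
$$S=\lfloor KL/(2\cdot10^5\,\varepsilon\ell^2)\rfloor.$$
Then $(1-o(1))\ell\le\log S\le7\ell/6$. Let $r_i=e^{-L}$ for $i<K$, and give the remaining mass to class $K$. Thus $a_i=0$ for $i<K$, and $L-1\le a_K\le L$.

### 4.1 Two families of samplers that look alike

We use the moment-matching construction of Wu and Yang (2016). Put $D=\lceil\ell\rceil$ and $\eta=1/(20D^2)$.

No polynomial $P$ of degree at most $D$ is within $1/4$ of $\log$ on $[\eta,1]$. Otherwise $Q(x)=P(ex)-P(x)$ would vanish at zero and lie in $[1/2,3/2]$ on $[\eta,1/e]$. Let $\|Q\|$ be its supremum norm on $[0,1/e]$. Markov's polynomial inequality gives $|Q'|\le2eD^2\|Q\|$, so $|Q|\le(e/10)\|Q\|$ on $[0,\eta]$. This forces $\|Q\|\le3/2$ and $Q(\eta)<1/2$, a contradiction.

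By duality for uniform approximation, there are random variables $X,X'\in[\eta,1]$ with equal moments through order $D$ and
$$\mathbb E\log(1/X)-\mathbb E\log(1/X')\ge1/2.\tag{7}$$
Let $U$ have law $(\eta/x)\Pr\{X\in dx\}$ on $[\eta,1]$, with its remaining mass at zero. Define $U'$ likewise. Their first $D$ moments agree, both have mean $\eta$, and $\mathbb E[U\log(1/U)]=\eta\,\mathbb E\log(1/X)$.

Put $\gamma=D/(100S)$ and
$$m=(K-2)\gamma\eta=(100+o(1))\,\varepsilon\ell/L.\tag{8}$$
With independent copies $U_i$ of $U$, set
$$v=(0,\gamma U_2,\dots,\gamma U_{K-1},1-m),\qquad u=v/|v|.$$
Construct $u'$ from $U'$ in the same way.

**Lemma 2 (Indistinguishable draws).** *Averaged over these constructions, the laws of $S$ draws from $u$ and from $u'$ have total variation distance $o(1)$.*

*Proof.* First observe independent Poisson counts with means $2Sv_i$. The counts of classes $1$ and $K$ have the same law in both constructions. Every other count is a Poisson mixture with rate at most $D/50$, and the two mixing laws share $D$ moments. Expanding the Poisson probabilities in powers of the rate bounds the distance for one class by
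$$\sum_{j>D}\frac{2^j(D/50)^j}{j!}\le\sum_{j>D}(e/25)^j\le K^{-2}.$$
The count vectors are therefore within distance $1/K$. Since $|v|\ge1-m\ge.99$, the total count exceeds $S$ with probability $1-o(1)$. Given $v$ and this total, the observations in random order are independent draws from $u$. Keep the first $S$. □

Call a realization *typical* if $\sum_iU_i$ and $\sum_iU_i\log(1/U_i)$ are within $K^{0.55}$ of their means, and likewise for $U'$. By Chebyshev's inequality, this has probability $1-o(1)$. Put $\omega=\gamma K^{0.55}=o(m)$. A typical sampler from either construction satisfies
$$1-u_K=m+O(\omega)\le\delta/100,\qquad \log(1/u_i)=\log S+O(\log\ell)\quad(i<K,\ u_i>0).\tag{9}$$

### 4.2 The budget enlarges the hidden difference

The construction separates the entropies of the two samplers by order $m$. We now show that it separates their allowances by order $mL/\ell$.

**Lemma 3 (Amplification).** *For all typical $u$ and $u'$, $W(u')\ge W(u)+4\varepsilon$.*

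*Proof.* Let $p$ be optimal for $u$, with the notation of Theorem 2. Let $A$ contain the nonexceptional classes $i<K$ with $u_i>0$. At most one class is exceptional, so $u(A)=m+O(\omega)$. Put $\mu=p(A)$.

By (6) and (9), the numbers $z_i\ge1$ for $i\in A$ differ by $O(\log\ell)$. The ratios $p_i/u_i=\lambda/z_i$ on $A$ therefore agree within a factor $O(\log\ell)$. Since $u_i/u(A)=O(\ell^2/K)$, it follows that $p_i\le\mu/\sqrt K$ on $A$.

*Step 1: $\mu\le\delta/10$.* This follows from (9) if $\mu\le4u(A)$. Otherwise, halve $p_i$ on $A$ and multiply $p_K$ by $2^{u(A)/u_K}$. The second change uses mass $d\le2u(A)\le\mu/2$. Give the remainder $\sigma=\mu/2-d$ to class 1. The reverse KL is unchanged.

The function $t\log(1/t)$ is subadditive, so the cost increases by at most
$$dL+d\log\frac1d+\sigma\log\frac1\sigma-\frac\mu2\log\frac{\sqrt K}{2\mu}\le2u(A)L-\frac\mu2\log\frac{\sqrt K}{8}.$$
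Optimality makes this nonnegative. By (8), $\mu\le(800+o(1))\varepsilon\le\delta/10$.

*Step 2: class $K$ is not exceptional.* If it were, it would have the largest ratio $p_i/u_i$. Then $p_K\ge u_K$ and $V(u)\ge u_Ka_K$.

The vector $e^{-\delta}u+(1-e^{-\delta})\mathbf e_1$ is feasible. Its cost is $e^{-\delta}(u_Ka_K+\mathrm{Ent}(u))+h(1-e^{-\delta})$. We would therefore have
$$(1-e^{-\delta})u_Ka_K\le\mathrm{Ent}(u)+h(1-e^{-\delta}).$$
The left side is at least $\delta\ell$. By (9), the right side is at most $2\delta\log(e/\delta)+\delta\ell/100$. This is smaller than $\delta\ell$ because $\delta\ge K^{-1/6}$.

*Step 3: rare classes are enlarged almost proportionally.* We have $a_K>\log(1/u_i)$ on $A$. By (6) and Step 2, $z_K$ is the largest of the $z_i$, so class $K$ has the smallest ratio $p_i/u_i$. Since $\sum_iu_i\log(p_i/u_i)=-\delta$, this gives $p_K\le e^{-\delta}u_K$.

The remaining mass $s=1-p_K-\mu\ge\delta/2$ must belong to one exceptional class $j<K$. For that class, (4) reads $0\le\nu+\log(1/s)<1$. Hence $-\ell/6\le\nu\le1$.

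Binary data processing gives $u_K\log(1/p_K)\le\delta+h(u_K)$. As $u_K\ge.99$, we get $p_K\ge1/3$. Equation (4) for class $K$ now gives $L/4\le\lambda\le2L$. Substituting into (6) and using (9) shows that $\ell/2\le z_i\le2\ell$ on $A$. Therefore
$$\mu\ge\frac{u(A)L}{8\ell}\ge12\varepsilon,\qquad \frac{p_i}{\mu}=\frac{u_i}{u(A)}\Bigl(1+O\Bigl(\frac{\log\ell}{\ell}\Bigr)\Bigr)\quad(i\in A).\tag{10}$$

Write $p_A$ and $u_A$ for the restrictions to $A$. The values $\log u_i$ vary by $O(\log\ell)$ there, so (10) and typicality give
$$\mathrm{Ent}(p_A/\mu)=\mathrm{Ent}(u_A/u(A))+o(1)=\log(K\eta)+\mathbb E\log(1/X)+o(1).\tag{11}$$

*Step 4: transfer the allocation to $u'$.* Put $m'=1-u'_K$. Define $q_1=s$, $q_K=p_K$, and $q_i=\mu u'_i/m'$ for $1<i<K$. By typicality, $(u'_i/m')_{1<i<K}$ has entropy $\log(K\eta)+\mathbb E\log(1/X')+o(1)$. Equations (7), (10) and (11) give
$$c(q)\le c(p)-(1/2-o(1))\mu\le V(u)-5\varepsilon.$$

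It remains to check the budget. Direct calculation and the log-sum inequality give
$$\mathrm{KL}(u'\|q)=u'_K\log\frac{u'_K}{p_K}+m'\log\frac{m'}{\mu},$$
$$\delta\ge u_K\log\frac{u_K}{p_K}+u(A)\log\frac{u(A)}{\mu}+u_j\log u_j.$$
The quantities $u'_K-u_K$, $m'-u(A)$ and $u_j$ are $O(\omega)$, and the logarithms in the nonzero terms are $O(\ell)$. Thus $\mathrm{KL}(u'\|q)\le\delta+O(\omega\ell)$.

Finally, $\Lambda\omega\ell=O(\ell^4K^{-0.45})=o(\varepsilon)$. Lemma 1 yields $V(u')\le V(u)-4\varepsilon$. □

*Proof of Theorem 1(a).* Let $w^*$ be the supremum of $W(u)$ over typical $u$. Under the second construction, validity and Lemma 3 give $b\ge w^*+4\varepsilon$ with probability at least $3/4-o(1)$. By Lemma 2, the same holds under the first. Some typical $u$ therefore satisfies $\Pr\{b\ge W(u)+4\varepsilon\}\ge2/3$. □

## 5 Building a witness that attains the rate

We return to an arbitrary report with $\min_i r_i\ge e^{-L}$. We first approximate $V(u)$ by an optimization over sums $\sum_if_i(u_i)$. We then estimate all these sums at once.

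### 5.1 Reducing the allowance to sums over classes

Set $\tau=\xi K^{-1/100}$ and
$$\mathcal D=\{(\lambda,\nu):\ \xi\le\lambda\le\Lambda,\ \ |\nu-\lambda|\le2L,\ \ \nu\ge-\kappa\}.$$
For $(\lambda,\nu)\in\mathcal D$ and $x\in[0,1]$, define
$$\psi_i(p,x)=p\bigl(a_i+\nu+\log(1/p)\bigr)+\lambda x\log(x/p),\qquad f_i(x)=\min_{0\le p\le\tau}\psi_i(p,x).$$

**Lemma 4 (Regularity).** *The minimizer $p(x)$ is unique and continuous in $(x,\lambda,\nu)$. For $x>0$, it satisfies $1/K\le x/p(x)\le K/x$. The derivative $f_i'$ is locally Lipschitz on $(0,1]$, and almost everywhere*
$$|xf_i''(x)|\le\min\{K^{1/6},\ 400L/\ell+K^{2/3}x\}.\tag{12}$$
*Whenever $|x-y|\le t\le1$,*
$$|f_i(x)-f_i(y)|\le\Lambda t\bigl(2+\ell+\log(1/t)\bigr).\tag{13}$$
*Bound (13) also holds for $\psi_i(p,\cdot)$ with $p\in[\tau,1]$.*

*Proof.* Let $\zeta(p)=a_i+\nu-1+\log(1/p)$. On $(0,\tau]$ we have $\zeta-1\ge\nu+\kappa+\ell/200\ge1$. Also $\partial_p\psi_i=(p\zeta-\lambda x)/p$ and $(p\zeta)'=\zeta-1$. So $p(x)$ is the unique root of $p\zeta(p)=\lambda x$ when that root is below $\tau$, and equals $\tau$ otherwise. In both cases $f_i'(x)=\lambda(1+\log(x/p(x)))$ for $x>0$. At zero, $p(0)=0$ and $f_i$ is continuous.

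Suppose $0<p(x)<\tau$. Implicit differentiation gives $xf_i''(x)=-\lambda/(\zeta-1)$. Since $\lambda\le\nu+\kappa+2L$, its absolute value is at most both $400L/\ell$ and $\Lambda$. Moreover,
$$\zeta/2\le\zeta-\log\zeta=a_i+\nu-1-\log(\lambda x)\le3\Lambda+\log(1/x).$$
Hence $x/p(x)=\zeta/\lambda$ lies in $[1/\Lambda,\,6\Lambda/(\xi x)]$.

Suppose instead $p(x)=\tau$. Then $x/p(x)\in[1/\Lambda,1/\tau]$, and $f_i''(x)=\lambda/x\le\Lambda^2/\tau\le K^{2/3}$.

These estimates give the ratio bound and (12). They also give $|f_i'(x)|\le\Lambda(1+\ell+\log(1/x))$. The same bound holds for $\partial_x\psi_i(p,x)$ when $p\in[\tau,1]$. Integration proves (13). □

A *pattern* $\pi$ consists of a set $J$ of classes and masses $p_j\ge\tau$, $j\in J$, with total at most one. Thus $|J|\le1/\tau$. Define
$$F_u(\pi,\lambda,\nu)=\sum_{i=1}^Kf_i(u_i)+\sum_{j\in J}\bigl[\psi_j(p_j,u_j)-f_j(u_j)\bigr]-\nu-\lambda\delta,\tag{14}$$
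and let $\Phi(u)=\inf_\pi\max_{\mathcal D}F_u$.

**Lemma 5 (Small duality gap).** $\Phi(u)\le V(u)\le\Phi(u)+3\xi$.

*Proof.* Write $\mathrm{ex}(p)=\sum_iu_i\log(u_i/p_i)-\delta$. The number $F_u(\pi,\lambda,\nu)$ is the minimum of
$$\mathcal L(p;\lambda,\nu)=c(p)+\nu(|p|-1)+\lambda\,\mathrm{ex}(p)$$
over vectors that agree with $\pi$ on $J$ and lie in $[0,\tau]$ elsewhere. An optimizer for $V(u)$ has this form for some $\pi$. This proves the first inequality.

For the second, fix $\pi$ and put $F^*=\max_{\mathcal D}F_u$. We may assume $F^*\le L$, since $V(u)\le L$. The function $F_u$ is concave in $(\lambda,\nu)$. Its supergradient $(\mathrm{ex}(p),|p|-1)$, evaluated at the minimizing $p$, is continuous by Lemma 4, so it is the gradient.

Take the minimizing $p$ at a maximizer of $F_u$. Since $\mathcal L$ is affine in the multipliers, first-order optimality gives $F^*=\max_{\mathcal D}\mathcal L(p;\cdot)$.

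This last maximum is a linear program. Let $\sigma\ge0$ be a multiplier for its constraint $\nu\ge-\kappa$. Put $q=p+\sigma\mathbf e_1$ and $y=\mathrm{ex}(p)+|q|-1$. Jensen's inequality gives $y\ge-\delta\ge-1$. Therefore
$$\begin{aligned}F^*&=\max_{\xi\le\lambda\le\Lambda,\ |\nu-\lambda|\le2L}\bigl\{c(p)+\kappa\sigma+(\nu-\lambda)(|q|-1)+\lambda y\bigr\}\\&\ge c(p)+\kappa\sigma+2L\bigl||q|-1\bigr|+\Lambda y_+-\xi.\end{aligned}\tag{15}$$
Because $c(p)\ge0$ and $F^*\le L$, we have $|q|\le2$.

Normalize to $\bar q=q/|q|$. Then $\mathrm{KL}(u\|\bar q)\le\delta+y$. Subadditivity, $a_1=0$ and (3) give $c(q)\le c(p)+\kappa\sigma+\xi$. Also
$$c(\bar q)=c(q)+(1-|q|)c(\bar q)+|q|\log|q|\le c(q)+2L\bigl||q|-1\bigr|.$$
Lemma 1 and (15) now give $V(u)\le F^*+3\xi$. □

### 5.2 Estimating the sums

We use a weighted Jackson inequality (Ditzian and Totik, 1987, Theorems 2.1.1 and 7.2.1). Let $f$ be continuous on $I=[y_0,y_1]$, with locally absolutely continuous derivative inside. Suppose $(y-y_0)(y_1-y)|f''(y)|\le R$ almost everywhere. Then, for $D\ge3$, some polynomial of degree at most $D$ is within $O(R/D^2)$ of $f$ on $I$.

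The secant of $f$ is also within $R$ of $f$ on $I$. To see this, compare second derivatives with $R\,h((y-y_0)/(y_1-y_0))$.

**Lemma 6 (Estimating one sum).** *Let $K$ be large, $K/\ell\le n\le K^2$, $B\ge1$ and $\Gamma=K^{1/4}/n$. Let $f_1,\dots,f_K$ be continuous on $[0,1]$, with locally Lipschitz derivatives inside. Suppose*
$$|xf_i''(x)|\le\min\{K^{1/6},B+K^{2/3}x\}\ \text{ a.e.},\qquad |f_i(x)-f_i(y)|\le\Gamma\ \text{ if }|x-y|\le1/n.$$
*There is an estimator $\widehat T$ from $2n$ draws such that, for every $u$ and $t>0$,*
$$\Bigl|\mathbb E\widehat T-\sum_if_i(u_i)\Bigr|=O\Bigl(\frac{BK}{n\ell}\Bigr),\qquad \Pr\{|\widehat T-\mathbb E\widehat T|>t\}\le2\exp\Bigl(-\frac{nt^2}{36\sqrt K}\Bigr).$$

*Proof.* Fix a class, write $f=f_i$ and $x=u_i$, and let $N,N'$ be its counts in the two halves of the sample. Put $w=3\sqrt{\ell/n}$. Call a count $k$ *good* if $|\sqrt{k/n}-\sqrt x|\le w$. The Bernoulli KL divergence from $y$ to $x$ is at least $(\sqrt y-\sqrt x)^2$. Chernoff's bound therefore makes each count good except with probability $2K^{-9}$.

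*Construction.* For each $k$, define
$$I_k=\{y\in[0,1]:|\sqrt y-\sqrt{k/n}|\le2w\}=[y_0,y_1],\qquad B_k=\operatorname*{ess\,sup}_{y\in I_k}|yf''(y)|.$$
On this interval, $(y-y_0)(y_1-y)/y\le(\sqrt{y_1}-\sqrt{y_0})^2\le16w^2$. Let $s_k$ be the secant of $f$ on $I_k$. For this proof, take $D=\lfloor\ell/500\rfloor$. The two approximation bounds give a polynomial $P_k$ of degree at most $D$ such that, on $I_k$,
$$|f-s_k-P_k|=O\Bigl(\frac{B_k}{n\ell}\Bigr),\qquad |f-s_k|+|P_k|=O\Bigl(\frac{B_k\ell}{n}\Bigr).\tag{16}$$

Replace each monomial $y^j$ in $P_k$ by $\binom Nj/\binom nj$. The result $\widehat P_k(N)$ is unbiased for $P_k(x)$. Put
$$Z_k=s_k(N/n)+\widehat P_k(N)-f(N/n).$$
Estimate $f(x)$ by $f(N/n)+\operatorname{clip}(Z_{N'},-\Gamma,\Gamma)$. Let $\widehat T$ be the sum of these estimates over classes.

*Concentration.* Changing one draw affects two summands, each by at most $3\Gamma$. McDiarmid's inequality gives the stated tail bound.

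*Bias.* Condition on a good value $N'=k$. Then $x\in I_k$ and $|I_k|\ge\max\{w\sqrt x,w^2\}$. Without clipping, (16) bounds the bias by $O(B_k/(n\ell))$. Clipping changes the mean by at most $\mathbb EZ_k^2/\Gamma$, which we now bound.

Write $P_k(y)=\sum_j\alpha_j(y-x)^j$, and let $\|P_k\|$ be its supremum norm on $I_k$. Bernstein's growth inequality bounds $|P_k|$ by $7^D\|P_k\|$ on the complex circle of radius $|I_k|$ about $x$ (DeVore and Lorentz, 1993, Chapter 4). Cauchy's estimate gives $|\alpha_j|\le7^D\|P_k\|/|I_k|^j$.

Expand $\widehat P_k(N)$ in products of the $n$ centered class indicators. By symmetry and unbiasedness, each product of $j$ indicators has coefficient $\alpha_j/\binom nj$. These products are orthogonal, so
$$\mathbb E\widehat P_k(N)^2=\sum_{j\le D}\frac{\alpha_j^2\,(x(1-x))^j}{\binom nj}\le(D+1)49^D\|P_k\|^2\le K^{1/100}\|P_k\|^2.$$
Here we used $\binom nj\ge(n/j)^j$ and $xj/(n|I_k|^2)\le1$.

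If $N$ is good, then $N/n\in I_k$ and (16) applies. In every case, the increment assumption gives $|s_k-f|\le3K^{1/4}$ on $[0,1]$. Since $B_k\le K^{1/6}$,
$$\frac{\mathbb EZ_k^2}{\Gamma}=O\Bigl(\frac{B_k^2\ell^2K^{1/100}}{nK^{1/4}}+K^{-6}\Bigr)=O\Bigl(\frac{B_k+1}{n\ell}\Bigr).$$
Values of $N'$ that are not good add $O(K^{-8})$ to the bias.

For good $k$, we have $B_k\le B+K^{2/3}(2x+18w^2)$. Summed over classes, these bounds total $BK+O(K^{2/3}\ell^2)=O(BK)$. This proves the bias claim. □

### 5.3 Accounting for the errors

*Proof of Theorem 1(b).* Take $n=\lceil C_1KM/\ell^2\rceil$ for a large absolute constant $C_1$, and use $2n$ draws. By Lemma 4, Lemma 6 applies with $B=400L/\ell$. Its bias is $O(KL/(n\ell^2))$, which is at most $\xi$ when $C_1$ is large.

*The first sum in (14).* Its derivative in $\nu$ is $\sum_ip(u_i)\le K$, where each class uses its own minimizer. Its derivative in $\lambda$ has absolute value at most $\ell+\mathrm{Ent}(u)\le2\ell$, by the ratio bound in Lemma 4.

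Choose a $K^{-2}$-net of $\mathcal D$ with at most $K^5$ points. Apply Lemma 6 at each point, and elsewhere use the estimate at the nearest point. Bias, deviation and discretization each contribute at most $\xi$, uniformly on $\mathcal D$, except with probability
$$2K^5\exp\bigl(-n\xi^2/(36\sqrt K)\bigr)\le\exp(-K^{1/4}).$$
The last step uses $n\xi^2\ge K/(M\ell^2)$.

*The second sum in (14).* Substitute the empirical frequencies $\widehat u$ of $n$ draws. By Hoeffding's inequality, $\|\widehat u-u\|_\infty\le K^{1/50}/\sqrt n$ except with probability $2K\exp(-2K^{1/25})$. By (13), the error divided by $\xi$ is then
$$O\Bigl(\frac{\Lambda\ell K^{1/50}}{\xi\tau\sqrt n}\Bigr)=O\bigl(\ell^2M^{5/2}K^{-0.47}\bigr)=o(1),$$
uniformly over patterns and multipliers.

We have constructed an estimate $\widehat F$ that is uniformly within $4\xi$ of $F_u$ with probability at least $1-\exp(-K^{1/25})$. Set
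$$b=L_r-\inf_\pi\sup_{\mathcal D}\widehat F+4\xi,$$
clipped to $[0,L]$. On that event, Lemma 5 gives $W(u)\le b\le W(u)+11\xi\le W(u)+\varepsilon$. □

## 6 Related work and limitations

The witness problem, its binary solution and its solution for $r=u$ are due to Anonymous (2026). The case $r=u$ compares two divergences of one pair of distributions, the setting of Harremoës and Vajda (2011). An arbitrary report introduces a third distribution.

For linear objectives over a reverse-KL ball, scalar duals and a single extra atom are established (Honda and Takemura, 2010). Shekhar and Agrawal (2026) extend such duals to general integral constraints. Our objective is convex and is maximized, so those results do not apply directly. Extrema with one exceptional coordinate are familiar for symmetric inequalities (Cîrtoaje, 2007). Theorem 2 allows unequal $u_i$ and $r_i$, and uses a nonlocal exchange to exclude a second exceptional class.

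The $K/\log K$ scale of entropy estimation is due to Valiant and Valiant (2011), with sharp rates by Jiao et al. (2015) and Wu and Yang (2016). Bu et al. (2018) estimate KL divergence when both distributions are sampled. Here the true law is never sampled and is chosen adversarially.

We do not claim the polynomial methods as new. Section 4.1 follows Wu and Yang (2016). Lemma 6 adapts local approximation (Han et al., 2018; Hao and Orlitsky, 2019) and clipping for bounded differences (Acharya et al., 2017). The new steps are Theorem 2, the amplification in Lemma 3, and the reduction in Lemmas 4 and 5. Together they identify the factor $L/\log K$.

Theorem 1 concerns worst-case rates within (2). Its constants, including $K_0$, are very large, so it gives no numerical improvement at the sizes tested by Anonymous (2026). We do not claim that the optimization over patterns is efficient. The report must be fixed before the witness draws, although it may be fitted on a separate batch. Positive budgets below $10^4\varepsilon$ are not covered.

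The lower bound concerns forward-KL witnesses that are valid for every sampler. It does not restrict methods that can evaluate $u$ exactly, or information bounds that use no such witness (Poole et al., 2019).

## 7 Conclusion

Within the range (2), a witness with excess at most $\varepsilon$ requires order $KL/(\varepsilon\log^2K)$ draws in the worst case, and that many suffice. The reverse-KL budget raises the allowance and also makes it harder to estimate. Under approximate inference, a lower probability floor must be paid for with more draws.

## AI use statement

An AI system developed and wrote this paper. No experiments were run, and the proofs have not been machine-checked.
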